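# The Self-Organizing Model for Minimum Spanning Ball under a Strictly Convex Norm: Generic Convergence in Three Dimensions and Oscillation in Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network studied by Datta and Parui locates the center of the minimum spanning circle by repeatedly moving a weight vector toward the farthest input point. If distance is measured by a non-Euclidean norm, the weight can miss the center from dimension three on. We ask whether it converges at all, and answer this for strictly convex norms in finite dimension, with gains in $(0,1)$ that tend to zero and have infinite sum. In dimension three the weight converges for almost every input set, whatever the norm. In dimension four or more, every such norm that is not Euclidean has an open set of five-point inputs on which the weight oscillates forever, from an open set of initial values. Five is the least possible number of points. As an application, the inductive midrange of positive definite matrices of order at least five need not converge.

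*Keywords*: Minimum spanning ball; one-center; self-organization; normed space; characterization of Euclidean space; inductive midrange.

## 1. Introduction

The *minimum spanning ball* (MSB) of a finite set is the smallest ball containing it. Its center is the minimax site for a facility, and it serves as a multivariate midrange in statistics and clustering. In these uses the distance is often not Euclidean.

Datta [4] proposed a self-organizing network for the Euclidean plane, in which the farthest input point draws a weight vector toward itself. Datta and Parui [5] analyzed its convergence, designed a three-layer architecture, and conjectured that it works in every dimension. Bădoiu and Clarkson [2] analyzed the same rule, with harmonic gains, in all Euclidean dimensions. It has been extended to Riemannian manifolds [1] and to geodesic spaces with curvature bounded above [8]. These results cover no non-Euclidean norm. For the Hilbert and Thompson metrics, which are locally modeled on such norms, the rule has been used on experimental evidence [13, 17].

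One obstacle is classical. By the theorem of Garkavi [6] and Klee [12], every non-Euclidean space of dimension at least three contains three points with no MSB center in their convex hull. The weight approaches that hull, so it misses the center. Van Goffrier, Mostajeran and Sepulchre [17] observed a similar discrepancy for matrices, and proposed the limit of the iteration as a midrange in its own right. This presupposes that the limit exists. Known counterexamples for non-Euclidean subgradient methods [11, 14] are related, but they concern failure to minimize other functions under particular norms.

In the architecture of [5] the metric enters only through the bottom layer, so any norm can be installed there. *For which norms does the weight still settle down?* To our knowledge this has not been studied. We show that for strictly convex norms the threshold is dimension four, one above that of Garkavi and Klee. In dimension three, every such norm gives convergence for almost all inputs. From dimension four on, only Euclidean norms do.

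Section 2 states the algorithm. Section 3 states the theorem and proves convergence. Section 4 constructs the oscillating inputs, and Section 5 gives two applications.

## 2. The MSB Algorithm

Let $X$ be a real normed space of finite dimension. It is *Euclidean* if its norm comes from an inner product. Except where stated otherwise, $X$ is *strictly convex*, that is, its unit sphere contains no segment.

For a set $S=\{P_1,\dots,P_n\}$ of $n\ge2$ distinct points put
$$d_i(W)=\|P_i-W\|,\qquad R(W)=\max_i d_i(W).$$
The *center* is the minimizer of $R$. An index $i$ is a *winner* at $W$ if $d_i(W)=R(W)$. Gains $\alpha(t)$ are *admissible* if $0<\alpha(t)<1$, $\alpha(t)\to0$ and $\sum\alpha(t)=\infty$.

**Algorithm MSB**

**Step 1.** Choose admissible gains and any $W(0)\in X$. Set $t=0$.

**Step 2.** Choose any winner $k$ at $W(t)$.

**Step 3.** Put $W(t+1)=W(t)+\alpha(t)(P_k-W(t))$.

**Step 4.** Increase $t$ by one and return to Step 2.

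The resulting sequence is a *run*. Each step multiplies the distance to $\operatorname{conv}S$ by at most $1-\alpha(t)$. Hence the set $\Lambda$ of limit points of a run is a nonempty compact subset of $\operatorname{conv}S$.

## 3. Analysis and Convergence of the MSB Algorithm

**Definition 1.** A *rest point* is a point lying in the convex hull of the input points that win there. A *vertex* is a point with at least four winners.

**Theorem.** *Let $X$ be finite-dimensional and strictly convex.*

**Case 1.** *If $\dim X\le2$ or $X$ is Euclidean, every run converges to the center.*

**Case 2.** *If $\dim X=3$ or $n\le4$, then for Lebesgue-almost every $S\in X^n$ every run converges to a rest point.*

**Case 3.** *If $\dim X\ge4$, $n\ge5$ and $X$ is not Euclidean, there is a nonempty open set of inputs $S\in X^n$ with the following property. For all admissible gains, there is a nonempty open set of initial weights from which no run converges.*

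Case 1 is short, and its Euclidean part is known. The substance lies in Cases 2 and 3.

For $x\ne0$, let $J(x)$ be the set of functionals $\phi$ of norm one with $\phi(x)=\|x\|$. Call $x$ *smooth* if $J(x)$ is a singleton. We use the following known results.

**Result 1** [15]. $J$ is the subdifferential of the norm, and it has closed graph. Almost every point is smooth. At a smooth point the norm is differentiable and $J$ is continuous.

**Result 2.** In a strictly convex space, $|\phi(y)|<1$ whenever $x,y$ are unit vectors, $y\ne\pm x$ and $\phi\in J(x)$. The norm is a strictly convex function on each line missing the origin, and $R$ has a unique minimizer on each affine subspace.

**Result 3** (Jordan and von Neumann [9]). A normed space is Euclidean if all its two-dimensional subspaces are.

**Result 4** (Kakutani [10]). A space of dimension at least three is Euclidean if every two-dimensional subspace is the range of a linear projection of norm one.

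We pass to continuous time by the standard method of differential inclusions [3].

**Definition 2.** A *path* is a locally Lipschitz curve $w(s)$ such that, almost everywhere,
$$w'\in\operatorname{conv}\{P_i: i\text{ wins at }w\}-w. \tag{1}$$
For $0<\varepsilon<1$, an *$\varepsilon$-run* is a sequence
$$W(t+1)=W(t)+\alpha(t)(Q(t)-W(t))$$
with $0<\alpha(t)\le\varepsilon$ and $\sum\alpha(t)=\infty$, where each $Q(t)$ lies within $\varepsilon$ of some $P_k$ with $d_k(W(t))\ge R(W(t))-\varepsilon$. We interpolate runs and $\varepsilon$-runs linearly, placing $W(t)$ at time $\alpha(0)+\dots+\alpha(t-1)$.

**Lemma 1.** *In any norm, let $w_m$ be a time shift of a path or of an interpolated $\varepsilon_m$-run, where $\varepsilon_m\to0$. If the $w_m$ are uniformly bounded, a subsequence converges locally uniformly to a path.*

**Proof.** The curves are uniformly Lipschitz, so a subsequence has a Lipschitz limit $w$. For large $m$, an index that does not win at $w(s)$ is not used by $w_m$ near time $s$. So a difference quotient of $w$ at $s$, over a short interval of length $\tau$, lies within $O(\tau)$ of the right side of (1). □

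In particular, a path starts from every point, and the limit of a convergent run is a rest point.

Call a time *regular* if (1) holds and $w$, $R(w)$ and all $d_i(w)$ are differentiable. Almost every time is regular. At such a time let $I$ be the set of winners. For $P_i\neq w$ put
$$x_i=\frac{P_i-w}{d_i(w)},\qquad \phi_i\in J(x_i),\qquad B_{ij}=1-\phi_i(x_j).$$
Then $w'=Rv$, where $v=\sum_{j\in I}\lambda_jx_j$ for a probability vector $\lambda$.

The affine function $\phi_i(P_i-\cdot)$ touches $d_i$ from below, so $d_i'=-R\phi_i(v)$. For $i\in I$, the function $d_i$ touches $R$ from below, so $d_i'=R'$. Hence there is a number $\beta$ with $R'=(\beta-1)R$ and
$$\sum_{j\in I}B_{ij}\lambda_j=\beta\qquad(i\in I). \tag{2}$$
For distinct unit vectors, $B_{ii}=0$ and $0<B_{ij}\le2$, with $B_{ij}=2$ only if $x_j=-x_i$. Define
$$G(k;i,j)=\frac{B_{ki}}{B_{ji}}+\frac{B_{kj}}{B_{ij}}.$$

**Lemma 2.** *Let distinct unit vectors $x_i$, functionals $\phi_i\in J(x_i)$ and a probability vector $\lambda$ satisfy (2). Put $v=\sum\lambda_jx_j$.*

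*(a) If the $x_i$ span at most a plane, then $\beta<1$ or $v=0$.*

*(b) If $I=\{i,j,k\}$, then $G(k;i,j)\ge1$.*

*(c) If $|I|=3$, $\beta\ge1$ and no two $x_i$ are opposite, there is a positive probability vector $\mu$ with $\sum_i\mu_iB_{ij}=\beta$ for all $j\in I$.*

**Proof.** (a) If $|I|=1$, then $\beta=0$. If $I=\{1,2\}$, then $\beta=B_{12}\lambda_2=B_{21}\lambda_1\le1$. Equality forces $\lambda_1=\lambda_2$ and $x_2=-x_1$, so $v=0$.

Suppose $|I|\ge3$ and $v\ne0$. The restrictions of the $\phi_i$ to the plane lie on the line $\phi(v)=1-\beta$. One of them, say that of $\phi_j$, is therefore a convex combination of two others. Evaluation at $x_j$ contradicts Result 2.

(b) Take $I=\{1,2,3\}$. Eliminating $\lambda_1,\lambda_2$ from (2) gives
$$\lambda_3\left(\frac{B_{31}B_{23}}{B_{21}}+\frac{B_{32}B_{13}}{B_{12}}\right)=\beta\,\bigl(G(3;1,2)-1\bigr), \tag{3}$$
and $\beta>0$.

(c) We have $\det B=B_{12}B_{23}B_{31}+B_{13}B_{21}B_{32}>0$. Solve $B^T\mu=\beta\mathbf 1$. Computing $\mu^TB\lambda$ in two ways gives $\sum\mu_i=1$. By (3) applied to $B^T$, the entry $\mu_3$ has the sign of
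$$H=B_{13}/B_{12}+B_{23}/B_{21}-1.$$
The first two rows of (2) give $1+\lambda_3H=\beta(1/B_{12}+1/B_{21})>1$. Thus $\mu_3>0$, and likewise $\mu_1,\mu_2>0$. □

If two winners at $W_0$ have opposite $x_i$, then $W_0$ is the center, by the triangle inequality. Otherwise, suppose three winners satisfy (2) with $\beta\ge1$. By (c), the affine function $h(W)=\sum\mu_i\phi_i(P_i-W)$ satisfies
$$h\le R,\qquad h(W_0)=R(W_0),\qquad h(P_j)=\beta R(W_0)\quad(j\in I). \tag{4}$$
Taking $v=0$ and $\beta=1$ shows that *a point in the convex hull of three of its winners minimizes $R$ on their plane.*

### Case 1. The plane and Euclidean space

**Lemma 3.** *In Case 1, every run converges to the center.*

**Proof.** At a regular time, $R'<0$ unless $v=0$. In dimension at most two this is Lemma 2(a). In Euclidean space it follows from $1-\beta=\sum\lambda_i\langle x_i,v\rangle=\|v\|^2$.

Every rest point is the center. In dimension at most two, use Carathéodory's theorem and the preceding remarks. In Euclidean space, $\sum\lambda_i\langle x_i,P_i-W\rangle$ is a constant lower bound for $R$, attained at the rest point.

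Let $V$ maximize $R$ on $\Lambda$. Lemma 1 gives a path in $\Lambda$ ending at $V$. Along it $R$ is nonincreasing and at most $R(V)$, hence constant. So $V$ is a rest point, hence the center, and $\Lambda=\{V\}$. □

### Case 2. Dimension three

Let $\dim X=3$. Now $R$ can increase along a path. We show that, for generic inputs, it cannot rise and then fall.

For two winners $i,j$, the solution of (2) gives
$$v_{ij}=\frac{B_{ij}x_i+B_{ji}x_j}{B_{ij}+B_{ji}},\qquad
(\phi_k-\phi_i)(v_{ij})=\frac{B_{ij}B_{ji}}{B_{ij}+B_{ji}}\bigl(1-G(k;i,j)\bigr). \tag{5}$$

**Definition 3.** $S$ is *generic* if every vertex has exactly four winners, and these satisfy:

- (G1) The $x_i$ are smooth, and any three of them are linearly independent.
- (G2) The $\phi_i$ are affinely independent, and any three of them are linearly independent.
- (G3) $G(k;i,j)\ne1$ for distinct $i,j,k$.

The center, the vertices and the rest points are called *special*.

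**Lemma 4.** *If $S$ is generic, every run converges.*

The proof rests on three propositions.

**Proposition 1.** *Almost every $S$ is generic. If $S$ is generic, $\operatorname{conv}S$ contains finitely many special points.*

**Proof.** Fix $u\ne0$ and a real $c$. Consider the cone of points $x$ such that $\phi(u)=c$ for some $\phi\in J(x)$. By Result 2, it meets each line parallel to $u$ and missing the origin at most once. So it is null, and so is its trace on the unit sphere.

Choose $x_1,\dots,x_4$ independently according to surface measure. Given the other vectors, each condition in (G1)–(G3) fails only when one vector is nonsmooth, lies in a fixed plane, or lies in such a cone. For (G3) this follows from (5). So almost every quadruple satisfies all the conditions.

The unit sphere is bi-Lipschitz equivalent to a round sphere. The map
$$(W,r,x_1,\dots,x_4)\mapsto(W+rx_i)_{i\le4}$$
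is locally Lipschitz between spaces of dimension 12, so it takes null sets to null sets. The corresponding map for five points goes from dimension 14 to dimension 15, so its image is null. This proves the first assertion.

The set of vertices is closed. At a vertex, the three differences of the winning distances have independent derivatives by (G2), so the vertex is isolated. Any other rest point is the center or the unique minimizer of $R$ on a plane through three input points. □

From now on $S$ is generic and all paths lie in $\operatorname{conv}S$.

**Proposition 2.** *A path on which $R$ is constant stays at one special point.*

**Proof.** Suppose the path is at a nonspecial point $W_0$ at a regular time. Then $\beta=1$ and $v\ne0$. By Lemma 2(a), there are three winners with independent $x_i$. The function $h$ in (4) takes the same value at four affinely independent points, so it is constant. Then $W_0$ is the center, a contradiction.

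Thus the path lies in a finite set at almost all times, and it is constant by continuity. □

**Proposition 3.** *There is no point $V$ with paths $w_-$ on $[0,T_-)$ and $w_+$ on $(-T_+,0]$, where $0<T_\pm\le\infty$, such that both paths avoid the special points, satisfy $R\le R(V)$, and tend to $V$ at the open ends of their intervals.*

**Proof.** Suppose such paths exist. We may shorten them so that they lie as near $V$ as we please. By Proposition 2, $R$ is not constant on any subinterval of either path.

*Case 2(a). $V$ is not a vertex.* All winners along both paths belong to one set of at most three indices. Since $R(w_-)$ tends to $R(V)$ from below, there are regular times $s_0$ arbitrarily near $T_-$ with $R'>0$.

At such a time there are three winners, by Lemma 2(a). Take $h$ from (4), and put $R_0=R(w_-(s_0))$. By (1), along both paths
$$h'=\beta R_0-h,\qquad\text{with }\beta>1.$$
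So $h\ge R_0$ on $w_-$ after time $s_0$, hence at $V$, hence on $w_+$. Letting $s_0\to T_-$ gives $R\ge R(V)$ on $w_+$. Then $R$ is constant on $w_+$, a contradiction.

This case has a consequence that we shall use twice. Along a path avoiding the special points, $R$ has no interior local maximum. Therefore
$$R\text{ is monotone near each end of such a path.} \tag{6}$$

*Case 2(b). $V$ is a vertex.* Let its winners be $1,2,3,4$. We show that both paths use the same three winners. The argument of Case 2(a) then applies unchanged.

*The incoming path.* By (6), we may assume that $R$ increases along $w_-$. By Lemma 2(a), there are three winners at almost all times, and so at all times by continuity. The triple cannot change, since the path meets no vertex. Let it be $\{1,2,3\}$. Lemma 2(b) and (G3) give, at $V$,
$$G(k;i,j)>1\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}. \tag{7}$$

The probability vector $\lambda$ is proportional to $B^{-1}\mathbf 1$. So, along regular times, $v$ tends to a limit $v^*$, which is nonzero by (G1). With the functionals now taken at $V$,
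$$\phi_1(v^*)=\phi_2(v^*)=\phi_3(v^*)<0,$$
where the value zero is excluded by (G2).

The negative function $d_4-d_1$ tends to zero along $w_-$, and its derivative tends to $R(V)(\phi_1-\phi_4)(v^*)$. Hence $\phi_4(v^*)\le\phi_1(v^*)$. Using (G2) again, we obtain
$$\phi_4=f_1\phi_1+f_2\phi_2+f_3\phi_3,\qquad f_1+f_2+f_3>1,\qquad f_i\ne0. \tag{8}$$
At most one $f_i$ is negative. Indeed, if $f_2,f_3<0$, taking norms gives $f_1\le1+|f_2|+|f_3|$, contrary to (8).

*The outgoing path.* Suppose some indices win together at points of $w_+$ arbitrarily near $V$. Let $u$ be a limit of the corresponding unit vectors $(w_+-V)/\|w_+-V\|$. Since $R\le R(V)$ on $w_+$, each of these indices $i$ satisfies
$$\phi_i(u)=\min_{k\le4}\phi_k(u)\ge0. \tag{9}$$

If all $f_i$ are positive, then (8), together with (9) for $i=4$, forces $\phi_1(u)=\phi_2(u)=\phi_3(u)=0$. This is impossible. So 4 never wins on $w_+$ near $V$, as required.

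Otherwise, say $f_3<0$, so that
$$\phi_4+|f_3|\phi_3=f_1\phi_1+f_2\phi_2,\qquad f_1+f_2>1+|f_3|. \tag{10}$$
If (9) held for both 3 and 4, then (10) would again force $u=0$. So 3 and 4 never win together on $w_+$ near $V$.

Now evaluate (10) at $v_{12}$. The number $r=\phi_1(v_{12})=\phi_2(v_{12})$ is positive by Lemma 2(a), and $\phi_3(v_{12})<r$ by (5) and (7). Hence $\phi_4(v_{12})>r$, that is,
$$G(4;1,2)=\frac{B_{41}}{B_{21}}+\frac{B_{42}}{B_{12}}<1. \tag{11}$$
Each fraction is therefore less than one, and so
$$G(2;1,4)>\frac{B_{21}}{B_{41}}>1,\qquad G(1;2,4)>\frac{B_{12}}{B_{42}}>1. \tag{12}$$
These strict inequalities persist near $V$.

At a regular time with winner $i$, we have $(R-d_k)'=R(\phi_k-\phi_i)(v)$. For $k\neq i$ this is negative if $i$ is the only winner. By (5), it is also negative if the winners are $i,j$ and $G(k;i,j)>1$.

Whenever 1 does not win on $w_+$, the winners lie in $\{2,3\}$ or in $\{2,4\}$. By (7) and (12), the function $R-d_1$ decreases wherever it is positive. It tends to zero at the start of $w_+$, so it vanishes identically. The same holds for $R-d_2$.

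By (11) and Lemma 2(b), the winners at a regular time cannot be $\{1,2,4\}$. So at almost every time when 3 does not win, the winners are $\{1,2\}$, and $R-d_3$ decreases by (7). Hence 3 always wins too, and 4 never does. □

**Proof of Lemma 4.** Let $V$ maximize $R$ on $\Lambda$, and suppose $\Lambda\ne\{V\}$. Choose a closed ball $D$ about $V$ that does not contain $\Lambda$, so small that $D\cap\operatorname{conv}S$ has no special point except possibly $V$.

The interpolated run tends to $V$ along some times $s_m\to\infty$, and it leaves $D$ at arbitrarily late times. Shift time to its last entry into $D$ before $s_m$, and apply Lemma 1. We obtain a path $w_-$ in $\Lambda\cap D$ starting on $\partial D$. Either it reaches $V$, and we stop it at the first such time, or it remains in $D\setminus\{V\}$ forever.

In the second case $R(w_-)$ converges, by (6). Every limit of its time shifts then has constant $R$, and equals $V$ by Proposition 2. So $w_-\to V$ in both cases.

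Shifting instead to the first exit from $D$ after $s_m$ gives a path $w_+$ in the same way. This contradicts Proposition 3. □

Lemma 4 and Proposition 1 prove Case 2 for $\dim X=3$. If $n\le4$ and $\dim X>3$, the proof takes place in a three-dimensional affine subspace containing $\operatorname{conv}S$. Sets of at most three points have no vertices. Almost every four-point set is generic in its affine hull, by Proposition 1 and Fubini's theorem over these subspaces. This completes Case 2.

## 4. The Design of an Oscillating Input

We now prove Case 3. Two input points, together with a group of three others, will confine the weight to a two-dimensional surface. On this surface the three win in cyclic order. The cycle is of the kind found by Shapley [16] in fictitious play, and the functions $L,\tilde L$ below adapt the Lyapunov function of Gaunersdorfer and Hofbauer [7]. The task is to produce such a cycle from an arbitrary departure from a Euclidean norm.

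### 4.1. Choice of five directions

By Result 3, $X$ has a non-Euclidean subspace $Y$ of dimension four. We work in $Y$, and smoothness refers to $Y$.

Let $a,b,c$ be smooth unit vectors in a plane $\Pi$, with $0$ interior to their triangle. Lemma 2(c), with $v=0$, gives a convex combination $\gamma(a,b,c)$ of their functionals that vanishes on $\Pi$. Its weights are positive. They are also unique, because the three restrictions to $\Pi$ are affinely independent, as in the proof of Lemma 2(a).

**Proposition 4.** *There are a plane $\Pi$ and smooth unit vectors $a_1,a_3,a_4,a_5\in\Pi$ for which $\gamma_1=\gamma(a_1,a_4,a_5)$ and $\gamma_3=\gamma(a_3,a_4,a_5)$ are defined and different.*

**Proof.** Suppose not. In almost every plane $\Pi$, the smooth points are dense. In such a plane, $\gamma$ is unchanged when one vertex of the triangle is replaced.

Rotate the three directions through a half turn, and approximate finitely many intermediate positions by smooth ones. This leads from $(a,b,c)$ to $(-a,-b,-c)$ by single replacements. So $\gamma=-\gamma$, and $\gamma=0$.

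Any three pairwise independent vectors of $\Pi$ surround $0$ after suitable sign changes. The functionals at the smooth points of $\Pi$ therefore span a space of dimension two, and their common kernel is a complement of $\Pi$. For $z$ in this kernel and smooth $x\in\Pi$ with functional $\phi$,
$$\|x+z\|\ge\phi(x+z)=\|x\|.$$
By density, $\Pi$ is the range of a projection of norm one. By compactness, so is every plane. This contradicts Result 4. □

Write $\phi_i$ for the functional at $a_i$. The subspace $E=\{\phi_3=\phi_4=\phi_5\}$ is a complement of $\Pi$. Let $\pi$ be the projection onto $E$ along $\Pi$.

For a smooth unit vector $a_2\in Y$ near $a_3$, let $\gamma_2$ be the affine combination of $\phi_2,\phi_4,\phi_5$ that vanishes on $\Pi$. Its weights are positive by continuity. Thus, for $j=1,2,3$, we have convex combinations with positive weights
$$\gamma_j=\mu_j\phi_j+\mu_{j4}\phi_4+\mu_{j5}\phi_5,\qquad \gamma_j|_\Pi=0.$$

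**Proposition 5.** *There are smooth unit vectors $a_2$ arbitrarily near $a_3$ such that $\gamma_1,\gamma_2,\gamma_3$ are affinely independent and*
$$\gamma_3(a_2)<\gamma_2(a_2)<\gamma_1(a_2).$$

**Proof.** Put $q=\gamma_1-\gamma_3$. Choose a basis $e,f$ of $E$ with $q(e)=0$ and $q(f)=1$. On $E$ we have
$$\gamma_2-\gamma_3=\mu_2(\phi_2-\phi_3). \tag{13}$$

For small $\tau>0$ take $u=\tau f+\xi e$ with $|\xi|\le\tau$, such that $\phi(e)\ne\phi_3(e)$ for all $\phi\in J(a_3+u)$. Result 2 excludes at most one value of $\xi$. Every such $\phi$ satisfies
$$0<(\phi-\phi_3)(u)<\tau=q(u),$$
by strict convexity and the continuity of $J$ at $a_3$.

Use $a_3+u$ and $\phi$ in place of $a_2$ and $\phi_2$. All the $\gamma_j$ vanish at $a_3$, so (13) gives the required inequalities. It also gives $(\gamma_2-\gamma_3)(e)\ne0=q(e)$, and hence affine independence.

These conditions are open and hold for every $\phi\in J(a_3+u)$. So they hold at nearby smooth points. Rescale one such point to unit length. □

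The five $\phi_i$ are now affinely independent. Indeed, their affine hull contains the annihilator of $\Pi$ and restricts onto the dual of $\Pi$.

### 4.2. The input points

Put $u_2=\pi a_2$. For vectors $u_1,u_3\in E$ to be chosen, and small $\eta>0$, define
$$P_j=\frac{a_j+\eta u_j}{\|a_j+\eta u_j\|}\quad(j=1,3),\qquad P_i=a_i\quad(i=2,4,5).$$
We work in the ball $\|W\|\le M\eta$. The order of choice is $a_2$, then $u_1,u_3$, then $M$, and finally $\eta$. The symbol $o(\cdot)$ refers to $\eta\to0$, uniformly in this ball.

The only property of the convex functions $d_i$ that we need is
$$d_i(0)=1,\qquad\text{every subgradient of }d_i\text{ in the ball is }-\phi_i+o(1). \tag{14}$$
It follows from Result 1.

Let $\Sigma$ be the set where 4, 5 and at least one of $1,2,3$ win. There are constants $c_0,C_0>0$, valid for all $a_2$ near $a_3$ and all sufficiently small $\eta$, such that at regular times
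$$R'\le-c_0\quad\text{off }\Sigma,\qquad \|w'\|\le C_0\|\pi w'\|\quad\text{on }\Sigma. \tag{15}$$

To prove the first bound, suppose it fails, and let $a_2\to a_3$ and $\eta\to0$. We obtain a set $I\subset\{1,3,4,5\}$ that omits 4, or 5, or both 1 and 3. We also obtain a convex combination $v$ of the $a_i$, $i\in I$, on which all $\phi_i$, $i\in I$, take one nonpositive value. Lemma 2(a) gives $v=0$. This is impossible, because $a_1$ and $a_3$ have negative coordinates in the basis $a_4,a_5$.

For the second bound, note that $w'$ is annihilated by two functionals close to $\phi_j-\phi_4$ and $\phi_j-\phi_5$, for $j=1$ or $3$. These are independent on $\Pi$.

Now fix $a_2$ so near $a_3$ that
$$\|u_2\|<c_0/4,\qquad C_0\|u_2\|<\tfrac12\operatorname{dist}(0,[a_4,a_5]). \tag{16}$$

Read the indices $1,2,3$ cyclically. For a probability vector $\rho$ on these indices, put
$$\sigma_j(\rho)=\sum_k\rho_k\gamma_k(u_j)-\gamma_j(u_j).$$
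By Proposition 5, there are positive probability vectors $\rho,\tilde\rho$ with $\sigma_2(\rho)>0>\sigma_2(\tilde\rho)$. The two differences $\gamma_{j\pm1}-\gamma_j$ are coordinates on $E$. So we can choose $u_1,u_3$ such that, for all three $j$,
$$\gamma_{j+1}(u_j)<\gamma_j(u_j)<\gamma_{j-1}(u_j),\qquad \sigma_j(\rho)>0. \tag{17}$$

### 4.3. The trapping region

**Proposition 6.** *For small $\eta$, there are a nonempty compact set $K\subset Y$ and $T>0$ such that every path starting in $K$ is nonconstant on $[0,T]$ and lies in the interior of $K$ at all times $s\ge T$.*

**Proof.** For $j=1,2,3$ put $g_j=\mu_jd_j+\mu_{j4}d_4+\mu_{j5}d_5$. Define
$$g=\max_j g_j,\qquad \Delta=R-g,\qquad L=g-\sum_k\rho_kg_k,\qquad \tilde L=g-\sum_k\tilde\rho_kg_k.$$
Then $\Delta\ge0$, with equality exactly on $\Sigma$.

On $\Sigma$ we have $g-g_k=\mu_k(R-d_k)$. So $L$ and $\tilde L$ are comparable there to the largest difference between the five distances. By (14) and the affine independence of the $\phi_i$,
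$$\|W\|/C_1\le L(W),\ \tilde L(W)\le C_1\|W\|\qquad(W\in\Sigma), \tag{18}$$
with $C_1\ge1$ independent of $M$ and $\eta$.

*Attraction to $\Sigma$.* At a regular time write $w'=\sum\lambda_iP_i-w$. Then
$$\pi w'=\sum_{j\le3}\theta_ju_j-\pi w,$$
where $\theta_2=\lambda_2$ and $\theta_j=\lambda_j\eta(1+o(1))$ for $j=1,3$. By (14),
$$g_k'=-\gamma_k(\pi w')+o(1)\|w'\|. \tag{19}$$
So (15) and (16) give $\Delta'\le-c_0/2$ almost everywhere off $\Sigma$. As long as a path remains in the ball, it therefore reaches $\Sigma$ within time $2\Delta/c_0$ and stays there.

*Rotation on $\Sigma$.* By (15) and (16), on $\Sigma$ the point $\sum\lambda_iP_i$ stays a fixed distance from the segment $[a_4,a_5]$. Hence $\lambda_1+\lambda_2+\lambda_3\ge\kappa$, for a constant $\kappa>0$ depending only on that segment. Thus
$$\theta:=\theta_1+\theta_2+\theta_3\ge\kappa\eta/2,$$
and both $\|w\|$ and $\|w'\|$ are $O(\theta)$. Since $g_k=1-\gamma_k(w)+o(\eta)$, equation (19) becomes
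$$g_k'=-\sum_j\theta_j\gamma_k(u_j)+1-g_k+o(\theta). \tag{20}$$

Suppose $w\ne0$. By (18), not all of $1,2,3$ win. Choose a winner $j$ among them such that $j-1$ does not win. By (17), the functional $\gamma_j-\gamma_{j+1}$ is positive at both $u_j$ and $u_{j+1}$. Also $g_j\ge g_{j+1}$. So (20) gives
$$(g_{j+1}-g_j)'>0.$$
Hence $w'\ne0$. Moreover $j+1$ does not win, since otherwise $g_j'=g_{j+1}'=R'$.

Thus $\theta=\theta_j$, and (20) yields
$$\begin{aligned}
L'&=\theta\,(\sigma_j(\rho)+o(1))-L\ \ge\ 2c_1\eta-L,\\
\tilde L'&=\theta\,(\sigma_j(\tilde\rho)+o(1))-\tilde L\ \le\ C_2\eta-\tilde L.
\end{aligned} \tag{21}$$
Here $c_1,C_2>0$ are independent of $M$ and $\eta$. The second bound uses $\sigma_2(\tilde\rho)<0$ when $j=2$, and $\theta\le2\eta$ otherwise.

*Definition of $K$.* Take $M=5C_1C_2$. Choose a unit vector $u$ with
$$\phi_3(u)=\phi_4(u)=\phi_5(u)<\min(\phi_1(u),\phi_2(u)).$$
At the point $C_2\eta u/(2C_1)$ we have $\Delta=o(\eta)$. A path from this point reaches $\Sigma$ after moving a distance $o(\eta)$. By (18), it does so at a point $W_1$ with $L(W_1)>0$ and $\tilde L(W_1)\le C_2\eta$.

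Fix a sufficiently small $\eta$, and put $L_0=\min(L(W_1),c_1\eta)$. For small $\delta>0$ let
$$K=\{W:\ \|W\|\le4C_1C_2\eta,\ \ \Delta\le\delta,\ \ L\ge L_0,\ \ \tilde L\le2C_2\eta\}.$$
This set contains $W_1$.

A path from $K$ reaches $\Sigma$ after moving a distance $O(\delta)$. At that time $L\ge L_0/2$ and $\tilde L\le3C_2\eta$. By (21), these bounds persist. By (18), the path then satisfies $0<\|w\|\le3C_1C_2\eta$, so it never leaves the region where our estimates hold.

After a fixed time, (21) gives $L>L_0$ and $\tilde L<2C_2\eta$, so the path is interior to $K$. It is nonconstant because $w'\ne0$ on $\Sigma\setminus\{0\}$. □

### 4.4. Return to the algorithm

**Lemma 5.** *For these five points there are $\varepsilon>0$, an index $k$ and a closed ball $U\subset X$ of positive radius such that $k$ is the only winner on $U$, and no $\varepsilon$-run starting in $U$ converges.*

**Proof.** There is $\varepsilon_0>0$ such that every interpolated $\varepsilon_0$-run in $Y$ starting in $K$ has diameter at least $\varepsilon_0$ on $[0,T]$ and lies in $K$ during $[T,T+1]$. Otherwise Lemma 1 would give a path contradicting Proposition 6. Restarting at an iterate in $[T,T+1]$, and repeating, shows that no such sequence converges.

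An $\varepsilon$-run in $X$ that starts within $\varepsilon$ of $Y$ stays within $\varepsilon$ of $Y$. For small $\varepsilon$, a fixed linear projection onto $Y$ maps it to an $\varepsilon_0$-run. So any sufficiently small ball about an interior point of $K$ has the nonconvergence property.

Finally, take an interior point of $K$ with a winner $k$, and move it slightly in the direction $-a_k$. By (14) and Result 2, $k$ becomes the only winner. Center $U$ there. □

**Proof of Case 3.** Perturb the five points slightly, to points $P_i^*$. If $n>5$, place the other points near some $P_i$ with $i\ne k$. This gives an open set of inputs. For each of them, $k$ is the only winner on $U$, and every run with gains at most $\varepsilon$ is an $\varepsilon$-run for the original five points.

Given admissible gains, choose $t_0$ with $\alpha(t)\le\varepsilon$ for all $t\ge t_0$. For $W^*$ in the interior of $U$, take
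$$W(0)=P_k^*+\frac{W^*-P_k^*}{\prod_{t<t_0}(1-\alpha(t))}.$$
By the triangle inequality, $k$ is the only winner along the ray from $W^*$ pointing away from $P_k^*$. Hence $W(t_0)=W^*$, and the run does not converge, by Lemma 5. These initial weights form an open set. □

In summary, for a finite-dimensional strictly convex space, *all runs converge for almost every $n$-point input if and only if $\dim X\le3$, or $n\le4$, or $X$ is Euclidean.*

## 5. Applications

### 5.1. The $\ell_p$ and spectral distances

The theorem applies directly to $\ell_p$ with $1<p<\infty$ and $p\ne2$. The construction also reaches two norms that are not strictly convex.

**Corollary 1.** *For $N\ge5$, Lemma 5 and the conclusion of Case 3 hold in $\ell_\infty^N$, and in the space of symmetric $N\times N$ matrices with the spectral norm.*

**Proof.** Carry out the construction in $Y=\ell_4^4$, and choose $\psi_i\in J(P_i)$. For small $\eta$, the map $W\mapsto(\psi_1(W),\dots,\psi_5(W))$ embeds $Y$ linearly in $\ell_\infty^5$.

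For $k\ne i$, the numbers $|\psi_k(P_i)|$ stay bounded away from one as $\eta\to0$. So for $\|W\|\le M\eta$, the induced distance from $W$ to $P_i$ is $1-\psi_i(W)$. These distances satisfy (14), which is all that the proofs of Proposition 6 and Lemma 5 require of them. The proof of Case 3 uses only Lemma 5 and the triangle inequality.

Both spaces in the statement contain $\ell_\infty^5$ isometrically. □

### 5.2. The inductive matrix midrange

For positive definite matrices $A,C$, let $\nu_-\le\nu_+$ be the extreme eigenvalues of $A^{-1}C$. The Thompson distance between them is $\max|\log\nu_\pm|$. Put
$$A*_\alpha C=A^{1/2}\,p(A^{-1/2}CA^{-1/2})\,A^{1/2},$$
where $p$ is an affine function agreeing with $\nu^\alpha$ at $\nu_\pm$.

The *inductive midrange* of [17] starts from any positive definite $A(1)$ and sets $A(t+1)=A(t)*_{1/(t+1)}C$, where $C$ is a data matrix farthest from $A(t)$. On numerical evidence, it is claimed there to converge for every data set and initialization.

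**Corollary 2.** *For $N\ge5$, there is a nonempty open set of choices of five positive definite $N\times N$ data matrices and an initial matrix for which the inductive midrange does not converge.*

**Proof.** Take $P_i$, $U$, $k$ and $\varepsilon$ from Corollary 1 for the spectral norm. Write $A=\mathrm{Id}+\zeta W$ and $C_i=\mathrm{Id}+\zeta P_i$, with $\zeta>0$ small. For bounded $W$, the Thompson distance from $A$ to $C_i$ is $\zeta\|P_i-W\|+O(\zeta^2)$.

We have $p(\nu)=1+\alpha(\nu-1)+O(\alpha\zeta^2)$ at $\nu_\pm$, and hence between them. Therefore
$$A*_\alpha C_i=A+\alpha(C_i-A)+O(\alpha\zeta^2).$$
All $\varepsilon$-runs from $U$ stay in one bounded set. So, for small $\zeta$, induction shows that an iteration which is in $U$ at a time when the gains are at most $\varepsilon$ continues as an $\varepsilon$-run in the coordinate $W$. It does not converge. The same holds for nearby data.

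It remains to pass the first, larger gains. Choose $A^*$ with coordinate in the interior of $U$ and not proportional to $C_k$. For small $\zeta$, $C_k$ is its unique farthest data matrix. For this pair put
$$F_1=\nu_+A^*-C_k,\qquad F_2=C_k-\nu_-A^*.$$
These matrices are singular and positive semidefinite, and their sum is positive definite. The cone of matrices $y_1F_1+y_2F_2$ with $y_1,y_2>0$ contains $A^*$ and $C_k$.

For two matrices in this cone, the extreme eigenvalues are the two ratios of corresponding coefficients. So in the coordinates $(\log y_1,\log y_2)$, the Thompson distance is the maximum norm and $*_\alpha$ is linear interpolation.

We can therefore prolong the segment from $C_k$ through $A^*$, exactly as in the proof of Case 3. This gives an initial matrix whose iteration arrives at $A^*$ at any prescribed time, with $C_k$ uniquely farthest at every step. By continuity, nearby data and initial matrices arrive in the interior of $U$ at that time. □

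## 6. Conclusions

Under a strictly convex norm, the farthest-point network loses its Euclidean properties in two stages. In dimension three it can miss the center, but it still converges for almost every input. In dimension four and above, convergence itself fails on an open set of inputs for every non-Euclidean norm. In these dimensions, convergence of all runs for almost every input thus characterizes Euclidean spaces among strictly convex ones.

Three matters are not settled here. We do not know whether the exceptional null set in Case 2 can contain an input with a nonconvergent run. Norms that are not strictly convex are treated only in Section 5. Finally, our nonconvergent runs start from an open set of weights that may be far from the data, and we make no claim about runs required to start at an input point.
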